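\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\NR}{\textup{Nash-regret}(T)}
\newcommand{\bA}{\bar A}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Nash-Regret Bounds\\ for Markov $\alpha$-Potential Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Guo, Li, Maheshwari, Sastry and Wu on the Nash-regret of projected gradient ascent in Markov $\alpha$-potential games. Both of its bounds are obtained with the original step sizes and with explicit constants. The existing analysis expands a simultaneous update over pairs of players and estimates second-order differences of value functions. We replace this by one first-order Bellman inequality, which controls all players at once through a single deterministic policy. We also give short proofs of the other two theorems of that work, on the existence of an $\alpha$-potential function and on the sequential maximum improvement algorithm.
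\end{abstract}

\section{Introduction}

In a Markov $\alpha$-potential game, one function $\Phi$ tracks the gain from every unilateral change of policy up to an error $\alpha$. Guo, Li, Maheshwari, Sastry and Wu \cite{guo} introduced these games and proved three theorems about them. We regard \cite[Theorem 6.1]{guo} as the main one. It gives two bounds on the Nash-regret of projected gradient ascent, of orders $(1/T+\alpha)^{1/4}$ and $(1/T+\alpha)^{1/2}$. For $\alpha=0$ these bounds are due to Ding, Wei, Zhang and Jovanovi\'c \cite{ding}.

The difficulty is that all players move together, whereas $\Phi$ only describes unilateral moves. The proof in \cite{guo} refers this step to \cite[Lemma 3]{ding}. There, the joint change is decomposed into unilateral terms and one mixed difference for each pair of players. The mixed differences are then treated in two ways, one for each bound, with the help of a second-order performance difference lemma.

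In this paper, we prove both bounds (Theorem \ref{thm:pg}) without pairs of players or second-order differences. Let the players switch to their new policies in turn. When player $i$ switches, her $Q$-function is out of date, because her predecessors have moved. Let $x(s)$ be the largest resulting error at state $s$, over all players and actions. Since player $i$ has not yet moved, $x$ also bounds the error in her value function. Hence $x$ satisfies a Bellman inequality
\[
x\le \frac{b}{1-\gamma}+\gamma P^\rho x ,
\]
where $b(s)$ is the size of the joint update at $s$, and $\rho$ picks at each state the joint action that maximizes the expected next value of $x$ (Lemma \ref{lem:compare}). A deterministic joint policy is a product policy, so the distribution mismatch coefficient applies to $\rho$. Estimating $x$ in the supremum norm gives the first bound, and estimating it in mean square gives the second (Lemma \ref{lem:improve}). The argument also improves several exponents (Remark \ref{rem:better}).

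The other two theorems of \cite{guo} have short proofs as well. An $\alpha$-potential function is obtained as a pointwise upper limit (Theorem \ref{thm:exist}), without the theorems of Berge and Arzel\`a--Ascoli. For the sequential maximum improvement algorithm, we add up the improvements themselves (Theorem \ref{thm:smi}). This removes the path-length estimate \cite[Lemma 6.5]{guo} and the estimates on entropy and log-probabilities behind it.

\subsection{Additional Related Works}

The outer frame of our proof of Theorem \ref{thm:pg} comes from \cite{ding,guo}. It consists of Lemma \ref{lem:gap}, the summation over iterations, and the choice of the reference distribution. The performance difference identity is due to Kakade and Langford \cite{kakade}. Both the frame and the identity are proved again below.

Changing one player at a time is standard for potential games \cite{monderer}, and it appears in the proof of \cite[Proposition 4.1]{guo}. It is applied to the joint action distribution in \cite{cen,zhang,alatur}. The closest of these works is that of Alatur, Barakat and He \cite{alatur}, who analyze the same algorithm and obtain a better dependence on the mismatch coefficient. Their proof applies the performance difference identity to $\Phi$ itself, and it assumes that $\Phi$ is an exact potential given as the discounted value of a stage function. Neither property is assumed here.

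Lemma \ref{lem:compare} is a variant of the simulation lemma \cite{kearns}. The familiar form, for example \cite[Lemma 32]{zhang}, takes a maximum over states, which is enough for the first bound. For the second bound we keep the dependence on the state and use one comparison policy for all players and actions. Etesami \cite{etesami1,etesami2} also uses sensitivity estimates for advantage functions in Markov $\alpha$-potential games. His results concern other algorithms, under bandit feedback, and contain a residual term for the sensitivity of the transition kernel.

Finally, our proof of Theorem \ref{thm:smi} is the classical improvement-path argument for potential and near-potential games \cite{monderer,candogan}, applied to the smoothed potential introduced in \cite{guo}.

\subsection{Notations}

We write $\mathcal P(X)$ for the probability simplex on a finite set $X$, and $\|\cdot\|$ for the Euclidean norm. Functions of the state are column vectors and state distributions are row vectors, so $\nu f=\sum_s\nu(s)f(s)$. Products, powers and inequalities of functions are pointwise. For vector-valued functions of the state, $\ip fg$ and $\|f\|$ denote the functions $s\mapsto\ip{f(s)}{g(s)}$ and $s\mapsto\|f(s)\|$.

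\section{Markov Games}

A game $\mathcal G$ has $N$ players, a finite state set $S$, finite action sets $A_i$, payoffs $u_i(s,a)$, a transition kernel $P(s'|s,a)$ and a discount factor $\gamma\in[0,1)$. Put
\[
H=\frac1{1-\gamma},\qquad \bA=\max_i|A_i|,\qquad C=\max_{i,s,a}|u_i(s,a)|.
\]
A policy of player $i$ is a map $\pi_i:S\to\mathcal P(A_i)$, and $\Pi$ is the set of profiles $\pi=(\pi_1,\dots,\pi_N)$. Players randomize independently. Let $u_i^\pi$ and $P^\pi$ be the expected stage payoff and the transition matrix under $\pi$, and let
\[
M^\pi=\sum_{k\ge0}(\gamma P^\pi)^k=(I-\gamma P^\pi)^{-1}.
\]
The rows of $M^\pi$ sum to $H$, and $M^\pi\ge I$ entrywise. The discounted visitation distribution from $\nu\in\mathcal P(S)$ is $d_\nu^\pi=\nu M^\pi/H$. The value function is $V_i(\pi)=M^\pi u_i^\pi$, with entries $V_i(s,\pi)$ and averages $V_i(\nu,\pi)=\nu V_i(\pi)$. The $Q$-function is
\begin{equation}\label{eq:Q}
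Q_i^\pi(s,a_i)=\mathbb E_{a_{-i}\sim\pi_{-i}(s)}\Big[u_i(s,a)+\gamma\sum_{s'}P(s'|s,a)V_i(s',\pi)\Big],
\end{equation}
and $Q_i^\pi(s)$ is the corresponding vector in $\mathbb R^{A_i}$. We have $V_i(\pi)=\ip{\pi_i}{Q_i^\pi}$. Both $V_i$ and the bracket in \eqref{eq:Q} are at most $CH$ in absolute value.

Call $\sigma\in\Pi$ an \emph{$i$-deviation} from $\pi$ if $\sigma_{-i}=\pi_{-i}$. For such $\sigma$ we have the performance difference identity
\begin{equation}\label{eq:pd}
V_i(\sigma)-V_i(\pi)=M^\sigma\big(u_i^\sigma+\gamma P^\sigma V_i(\pi)-V_i(\pi)\big)=M^\sigma\ip{\sigma_i-\pi_i}{Q_i^\pi}.
\end{equation}

\section{Markov $\alpha$-potential games}

In \cite{guo}, potentials are chosen from a bounded, uniformly equi-continuous class whose modulus is left unspecified. Accordingly, fix any $\omega:(0,\infty)\to(0,\infty)$. Let $\mathcal F^{\mathcal G}$ consist of the functions $\Psi:S\times\Pi\to[-2NCH,2NCH]$ such that $|\Psi(s,\sigma)-\Psi(s,\pi)|\le\epsilon$ whenever all entries of $\sigma$ and $\pi$ differ by at most $\omega(\epsilon)$.

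\begin{definition}[\cite{guo}]
Let $\widehat{\mathbf d}(\Psi,\mathcal G)$ be the supremum of
$|\Psi(s,\sigma)-\Psi(s,\pi)-V_i(s,\sigma)+V_i(s,\pi)|$
over all $s,i,\pi$ and all $i$-deviations $\sigma$ from $\pi$. The game is a \emph{Markov $\alpha$-potential game} for $\alpha=\inf_{\Psi\in\mathcal F^{\mathcal G}}\widehat{\mathbf d}(\Psi,\mathcal G)$. A minimizer is an \emph{$\alpha$-potential function}.
\end{definition}

\begin{theorem}[{\cite[Theorem 3.1]{guo}}]\label{thm:exist}
Every Markov game has an $\alpha$-potential function.
\end{theorem}

\begin{proof}
Choose $\Psi_n\in\mathcal F^{\mathcal G}$ with $\widehat{\mathbf d}(\Psi_n,\mathcal G)\le\alpha+1/n$, and put $\Phi=\limsup_n\Psi_n$ pointwise. Then $|\Phi|\le2NCH$. The continuity condition and the condition $\widehat{\mathbf d}(\Psi,\mathcal G)\le\alpha$ are both families of inequalities $\Psi(s,\sigma)\le\Psi(s,\pi)+c$, with $c$ independent of $\Psi$. The function $\Psi_n$ satisfies each of them up to $1/n$. Taking upper limits shows that $\Phi$ satisfies each of them exactly.
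\end{proof}

The proof is the same if the continuity condition is omitted from $\mathcal F^{\mathcal G}$.

Write $\Phi(\nu,\pi)=\sum_s\nu(s)\Phi(s,\pi)$, and let $C_\Phi>0$ bound $|\Phi(\nu,\pi)-\Phi(\nu,\pi')|$ for all $\nu,\pi,\pi'$. The only other property of $\Phi$ that we need is
\begin{equation}\label{eq:pot}
V_i(\nu,\sigma)-V_i(\nu,\pi)\le\Phi(\nu,\sigma)-\Phi(\nu,\pi)+\alpha
\quad\text{for every $i$-deviation $\sigma$ from $\pi$.}
\end{equation}
In particular, the results below hold for any $\Phi$ and $\alpha$ with these properties, whether or not $\alpha$ is minimal.

\section{Approximation algorithms and Nash-regret analysis}

Fix an initial distribution $\mu$. For a sequence of iterates $\pi^{(t)}$, define
\[
\Gap(\pi)=\max_{i,\sigma_i}\big(V_i(\mu,\sigma_i,\pi_{-i})-V_i(\mu,\pi)\big),
\qquad
\NR=\frac1T\sum_{t=1}^T\Gap(\pi^{(t)}).
\]
Both quantities lie in $[0,2CH]$. In the proofs, $\pi^{(T+1)}$ is the result of one further update.

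\subsection{Projected gradient-ascent algorithm}\label{sec:pg}

Let $K(\mu,\nu)\in[1,\infty]$ be the infimum of the numbers $K$ such that $d_\mu^\pi\le K\nu$ for all $\pi\in\Pi$. The mismatch coefficients of \cite{ding,guo} are $\kappa_\mu=K(\mu,\mu)$ and $\tilde\kappa_\mu=\inf_\nu K(\mu,\nu)$.

\paragraph{Algorithm 1.} Start from the uniform policies. At each step, for all $i$ and $s$, set
\[
\pi_i^{(t+1)}(s)=\operatorname{Proj}_{\mathcal P(A_i)}\big(\pi_i^{(t)}(s)+\eta\,Q_i^{\pi^{(t)}}(s)\big).
\]

\begin{theorem}[{\cite[Theorem 6.1]{guo}}]\label{thm:pg}
Consider a Markov $\alpha$-potential game with payoffs normalized\footnote{This normalization is implicit in \cite{guo}, whose proof uses $\|Q_i^\pi(s)\|\le\sqrt{\bA}H$. It cannot be dropped. Take one state, $\gamma=0$, and two players with common payoff matrix $\left(\begin{smallmatrix}0&128\\128&64\end{smallmatrix}\right)$. With the step size $1/32$ of (ii), the iterates alternate between the two diagonal entries, and neither is an equilibrium.} so that $C\le1$. Put $E=C_\Phi/T+N^2\alpha$ and $m=\min(\kappa_\mu,|S|)$. Algorithm 1 satisfies
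\begin{itemize}
\item[(i)] $\NR\le5\sqrt{\tilde\kappa_\mu N\bA}\;H^{9/4}E^{1/4}$ for $\eta=\sqrt E/(2N\bA H^{5/2})$;
\item[(ii)] $\NR\le12\sqrt{m^4N\bA H^6E}$ for $\eta=1/(8m^3N\bA H^4)$.
\end{itemize}
\end{theorem}

The proof uses three lemmas about a single step $\pi\to\pi'$ of the algorithm, which are proved in Appendix \ref{app}. Write
\[
\delta_i=\pi_i'-\pi_i,\qquad y=\sum_i\|\delta_i\|^2,\qquad b_i(s)=\|\delta_i(s)\|_1,\qquad b=\sum_ib_i .
\]
Let $\sigma^i=(\pi_1',\dots,\pi_i',\pi_{i+1},\dots,\pi_N)$, so that $\sigma^0=\pi$ and $\sigma^N=\pi'$.

\begin{lemma}[Nash gap]\label{lem:gap}
If $\eta\sqrt{\bA}H\le1$ and $K(\mu,\nu)<\infty$, then $\Gap(\pi)^2\le9H^2K(\mu,\nu)\,\nu y/\eta^2$.
\end{lemma}

\begin{lemma}[One comparison policy]\label{lem:compare}
There is $\rho\in\Pi$ such that the function
$x(s)=\max_i\|Q_i^{\sigma^{i-1}}(s)-Q_i^\pi(s)\|_\infty$
satisfies $x\le HM^\rho b$.
\end{lemma}

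\begin{lemma}[Policy improvement]\label{lem:improve}
For every $\nu\in\mathcal P(S)$,
\[
\frac{\nu y}{\eta}\le\Phi(\nu,\pi')-\Phi(\nu,\pi)+N\alpha+\min\big\{\eta^2N^2\bA^2H^5,\ \kappa_\nu^{3/2}N\bA H^3\,\nu y\big\},
\]
where the second entry of the minimum is omitted if $\kappa_\nu=\infty$.
\end{lemma}

\subsubsection*{Proof of Theorem \ref{thm:pg}}

In (i) we may assume $E\le1$, since otherwise the bound exceeds $2H$. Then $\eta\sqrt{\bA}H\le1$ in both parts. Fix $\nu$ with $K(\mu,\nu)<\infty$. Let $y^{(t)}$ be the function $y$ of the step $\pi^{(t)}\to\pi^{(t+1)}$, and put $Y=\frac1{\eta T}\sum_{t=1}^T\nu y^{(t)}$. Average Lemmas \ref{lem:gap} and \ref{lem:improve} over $t$. Using Jensen's inequality in the first and telescoping in the second, we get
\[
\NR^2\le\frac{9H^2K(\mu,\nu)\,Y}{\eta},
\qquad
Y\le E+\min\big\{\eta^2N^2\bA^2H^5,\ \eta\kappa_\nu^{3/2}N\bA H^3\,Y\big\}.
\]

(i) The first entry of the minimum equals $E/4$. Hence $Y\le5E/4$ and
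\[
\NR^2\le\tfrac{45}2K(\mu,\nu)N\bA H^{9/2}\sqrt E .
\]
Take the infimum over $\nu$.

(ii) Take $\nu=\mu$ if $\kappa_\mu\le|S|$, and take $\nu$ uniform otherwise. Then $K(\mu,\nu)\le m$ and $\kappa_\nu\le m$, so the second entry of the minimum is at most $Y/2$. Hence $Y\le2E$ and
\[
\NR^2\le18H^2mE/\eta=144\,m^4N\bA H^6E. \tag*{$\square$}
\]

\begin{remark}\label{rem:better}
The proof of (ii) only needs $\eta\le1/(2m^{3/2}N\bA H^3)$, and Lemma \ref{lem:improve} has $N\alpha$ in place of $N^2\alpha$. With this larger step size, it therefore gives
\[
\NR\le6\,m^{5/4}H^{5/2}\sqrt{N\bA\,(C_\Phi/T+N\alpha)}.
\]
\end{remark}

\begin{remark}
The appendix of \cite{guo} derives its policy improvement lemma from the assertion that, for small $\eta$, no $V_i$ decreases under the joint update. This assertion fails even for exact potential games. Take one state, $\gamma=0$, actions in $\{0,1\}$, and $u_2=-u_1=a_2$. For $\eta\le1$, the first step lowers $V_1$ by $\eta/2$. Our proof compares $V_i$ with $\Phi$ only along player $i$'s own move, so it also repairs this step.
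\end{remark}

\subsection{Sequential maximum improvement algorithm}

Here $C$ is arbitrary. Fix $\tau>0$, let $\Ent(p)=-\sum_ap(a)\log p(a)$, and put $L=\tau N\log\bA$. The smoothed game adds $h^\pi(s)=\tau\sum_j\Ent(\pi_j(s))$ to every player's stage payoff. Its value functions are
\[
\tilde V_i(\pi)=V_i(\pi)+B(\pi),\qquad\text{where } 0\le B(\pi):=M^\pi h^\pi\le HL .
\]
Define $\tilde Q_i^\pi$ by \eqref{eq:Q}, with $u_i+h^\pi$ and $\tilde V_i$ in place of $u_i$ and $V_i$. The one-stage improvement from playing $p\in\mathcal P(A_i)$ at $s$ is
\[
G_i^\pi(s,p)=\ip{p-\pi_i(s)}{\tilde Q_i^\pi(s)}+\tau\Ent(p)-\tau\Ent(\pi_i(s)).
\]
It is maximized by the softmax of $\tilde Q_i^\pi(s)/\tau$. Let $\Delta(\pi)=\max_{i,s,p}G_i^\pi(s,p)\ge0$.

\paragraph{Algorithm 2.} Start from the uniform policies. At each step, choose $(i,s,p)$ attaining $\Delta(\pi^{(t)})$ and replace $\pi_i^{(t)}(s)$ by $p$. Once $\Delta(\pi^{(t)})=0$, the profile stays fixed.

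\begin{theorem}[{cf.\ \cite[Theorem 6.2]{guo}}]\label{thm:smi}
Consider a Markov $\alpha$-potential game. Suppose that $\bar\mu=\min_s\mu(s)>0$, and put $D=\sqrt{\alpha+C_\Phi/T}$. For every $\tau>0$, Algorithm 2 satisfies
\begin{equation}\label{eq:smi}
\NR\le\frac H{\bar\mu}\Big(D^2+\frac{HL}T\Big)+HL .
\end{equation}
In particular, let $\bA\ge2$ and $C>0$, and choose $\tau$ as in \cite{guo}, that is, by
\begin{equation}\label{eq:tau}
\frac1{\tau N\log\bA}=1+\frac1D\sqrt{\frac{2HN\log\bA}T}+\frac{\sqrt{\bar\mu}}{4CH\sqrt{\bA}\,D}.
\end{equation}
Then $\NR\le(4C+2\sqrt C)\,H^2\sqrt{\bA/\bar\mu}\;\max\{D,\sqrt D\}$.
\end{theorem}

The bound in \cite{guo}, whose implied constant also depends on $C$, has an additional factor $N^{3/4}H^{1/2}\log\bA$ and therefore follows. If $\bA=1$ or $C=0$, the Nash-regret is zero.

\subsubsection*{Proof of Theorem \ref{thm:smi}}

For an $i$-deviation $\sigma$ from $\pi$, the computation in \eqref{eq:pd} gives
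\[
\tilde V_i(\sigma)-\tilde V_i(\pi)=M^\sigma g,\qquad g(s)=G_i^\pi(s,\sigma_i(s)).
\]
Every deviation has $g\le\Delta(\pi)$, so $\Gap(\pi)\le H\Delta(\pi)+HL$. For the deviation that the algorithm makes, $g$ equals $\Delta(\pi)$ at one state and vanishes elsewhere. Since $M^\sigma\ge I$, this step raises $\tilde V_i(\mu,\cdot)$ by at least $\bar\mu\Delta(\pi)$. By \eqref{eq:pot}, it raises $\Phi(\mu,\cdot)+\mu B(\cdot)$ by at least $\bar\mu\Delta(\pi)-\alpha$. Summing gives
\[
\bar\mu\sum_{t=1}^T\Delta(\pi^{(t)})\le C_\Phi+HL+\alpha T,
\]
and \eqref{eq:smi} follows.

Now assume \eqref{eq:tau}. Its last term gives $HL\le4CH^2\sqrt{\bA/\bar\mu}\,D$. Its middle term gives $L/T\le D$, because $2\log2>1$. Thus $\NR-HL$ is at most $H(D^2+HD)/\bar\mu$. It is also at most $2CH$, so it is at most the geometric mean of these two numbers. That mean is at most $2\sqrt{C/\bar\mu}\,H^{3/2}\max\{D,\sqrt D\}$. Adding the bound on $HL$ completes the proof. \qed

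\section{Conclusion}

A Bellman inequality for the largest error in the players' $Q$-functions is enough to analyze simultaneous gradient updates in Markov $\alpha$-potential games. It gives both bounds of \cite{guo}, and hence those of \cite{ding} for finite Markov potential games, without any smoothness or stage representation of $\Phi$. We do not claim that the exponents in Remark \ref{rem:better} are optimal. The proof of Lemma \ref{lem:compare} does not use the update rule, so the lemma also applies to other algorithms in which players move simultaneously.

\appendix
\section{Proofs in Section \ref{sec:pg}}\label{app}

Since $\pi_i'(s)$ is a Euclidean projection,
\begin{equation}\label{eq:proj}
\eta\ip{p-\pi_i'(s)}{Q_i^\pi(s)}\le\ip{p-\pi_i'(s)}{\delta_i(s)}\qquad\text{for all }p\in\mathcal P(A_i).
\end{equation}
Taking $p=\pi_i(s)$, and then using $\|Q_i^\pi\|\le\sqrt{\bA}H$, gives
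\begin{equation}\label{eq:ascent}
\ip{\delta_i}{Q_i^\pi}\ge\|\delta_i\|^2/\eta,\qquad\|\delta_i\|\le\eta\sqrt{\bA}H .
\end{equation}

\subsection{Proof of Lemma \ref{lem:gap}}

Let $\sigma$ be an $i$-deviation that attains $\Gap(\pi)$. By \eqref{eq:proj} and $\|\sigma_i-\pi_i'\|\le2$,
\[
\ip{\sigma_i-\pi_i}{Q_i^\pi}=\ip{\sigma_i-\pi_i'}{Q_i^\pi}+\ip{\delta_i}{Q_i^\pi}
\le\big(2/\eta+\sqrt{\bA}H\big)\|\delta_i\|\le3\sqrt y/\eta .
\]
By \eqref{eq:pd} and Jensen's inequality, $\Gap(\pi)\le(3H/\eta)(d_\mu^\sigma y)^{1/2}$. Finally, $d_\mu^\sigma\le K(\mu,\nu)\nu$. \qed

\subsection{Proof of Lemma \ref{lem:compare}}

At each state $s$, let $\rho$ play a joint action $a$ that maximizes $\sum_{s'}P(s'|s,a)x(s')$. Each player's part of $\rho$ is a deterministic policy, so $\rho\in\Pi$.

Player $i$ uses $\pi_i$ in both $\pi$ and $\sigma^{i-1}$. Therefore
\[
|V_i(\sigma^{i-1})-V_i(\pi)|=|\ip{\pi_i}{Q_i^{\sigma^{i-1}}-Q_i^\pi}|\le x .
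\]
Pass from $Q_i^\pi(s,a_i)$ to $Q_i^{\sigma^{i-1}}(s,a_i)$ by making two changes in \eqref{eq:Q}. First change the law of $a_{-i}$. This costs at most $Hb(s)$, because the bracket is bounded by $H$, and the $L_1$-distance between product distributions is at most the sum of the distances between their factors. Then replace $V_i(\pi)$ by $V_i(\sigma^{i-1})$. This costs at most $\gamma(P^\rho x)(s)$, by the last display and the choice of $\rho$. Maximizing over $i$ and $a_i$ gives
\[
x\le Hb+\gamma P^\rho x .
\]
Apply the nonnegative matrix $M^\rho$ to $(I-\gamma P^\rho)x\le Hb$. \qed

\subsection{Proof of Lemma \ref{lem:improve}}

The profile $\sigma^i$ is an $i$-deviation from $\sigma^{i-1}$. By \eqref{eq:ascent} and the definition of $x$, we have $\ip{\delta_i}{Q_i^{\sigma^{i-1}}}\ge\|\delta_i\|^2/\eta-b_ix$. So \eqref{eq:pd} and $M^{\sigma^i}\ge I$ give
\[
V_i(\sigma^i)-V_i(\sigma^{i-1})\ge\|\delta_i\|^2/\eta-M^{\sigma^i}(b_ix).
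\]
Average with respect to $\nu$, apply \eqref{eq:pot}, and sum over $i$:
\[
\frac{\nu y}\eta\le\Phi(\nu,\pi')-\Phi(\nu,\pi)+N\alpha+e,
\qquad e=\sum_i\nu M^{\sigma^i}(b_ix).
\]
It remains to bound $e$ in two ways.

\emph{Supremum norm.} By \eqref{eq:ascent}, $b_i\le\sqrt{\bA}\|\delta_i\|\le\eta\bA H$. Lemma \ref{lem:compare} then gives $x\le\eta N\bA H^3$. Each $\nu M^{\sigma^i}$ has total mass $H$, so $e\le\eta^2N^2\bA^2H^5$.

\emph{Mean square.} Let $\kappa_\nu<\infty$. Then $\nu M^\sigma\le H\kappa_\nu\nu$ for every $\sigma\in\Pi$, including $\rho$. Lemma \ref{lem:compare} and Jensen's inequality give $x^2\le H^3M^\rho(b^2)$, and so $\nu(x^2)\le H^4\kappa_\nu\,\nu(b^2)$. By the Cauchy--Schwarz inequality and $b^2\le N\bA\,y$,
\[
e\le H\kappa_\nu\,\nu(bx)\le H^3\kappa_\nu^{3/2}\,\nu(b^2)\le\kappa_\nu^{3/2}N\bA H^3\,\nu y. \tag*{$\square$}
\]

\begin{thebibliography}{11}

\bibitem{alatur}
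P.~Alatur, A.~Barakat, and N.~He.
Independent policy mirror descent for Markov potential games: Scaling to large number of players.
arXiv:2408.08075, 2024.

\bibitem{candogan}
O.~Candogan, A.~Ozdaglar, and P.~A. Parrilo.
Dynamics in near-potential games.
\emph{Games and Economic Behavior}, 82:66--90, 2013.

\bibitem{cen}
S.~Cen, F.~Chen, and Y.~Chi.
Independent natural policy gradient methods for potential games: Finite-time global convergence with entropy regularization.
In \emph{IEEE Conference on Decision and Control}, 2022.

\bibitem{ding}
D.~Ding, C.-Y. Wei, K.~Zhang, and M.~R. Jovanovi\'c.
Independent policy gradient for large-scale Markov potential games: Sharper rates, function approximation, and game-agnostic convergence.
In \emph{International Conference on Machine Learning}, pages 5166--5220, 2022. arXiv:2202.04129.

\bibitem{etesami1}
S.~R. Etesami.
High-probability Nash regret for decentralized learning in Markov $\alpha$-potential games: Episodic and fully online asynchronous algorithms with applications to Markov congestion games.
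arXiv:2609.14959, 2026.

\bibitem{etesami2}
S.~R. Etesami.
Fully online decentralized learning in Markov $\alpha$-potential games with high-probability Nash regret and last-iterate guarantees.
arXiv:2612.40623.

\bibitem{guo}
X.~Guo, X.~Li, C.~Maheshwari, S.~Sastry, and M.~Wu.
Markov $\alpha$-potential games.
arXiv:2305.12553, first posted in 2023. Numbering follows the revised version.

\bibitem{kakade}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{International Conference on Machine Learning}, pages 267--274, 2002.

\bibitem{kearns}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

\bibitem{monderer}
D.~Monderer and L.~S. Shapley.
Potential games.
\emph{Games and Economic Behavior}, 14(1):124--143, 1996.

\bibitem{zhang}
R.~Zhang, J.~Mei, B.~Dai, D.~Schuurmans, and N.~Li.
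On the global convergence rates of decentralized softmax gradient play in Markov potential games.
In \emph{NeurIPS}, 2022. arXiv:2202.00872.

\end{thebibliography}
\end{document}
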